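# Beyond Marginals: On the Identifying Role of Random Distribution Shift for Individual Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized experiment reveals the distribution of each potential outcome but not their joint distribution, so quantities such as the fraction of people harmed can usually only be bounded. A replication at a second site seems to add only two more marginals. However, in the random distribution shift model of Jin, Egami and Rothenhäusler (2024), the discrepancy between sites depends on the variance of individual treatment effects, which is a feature of the joint distribution.

In this paper, we ask whether that model makes the joint distribution learnable, and we show that it does. Two sites and one continuous covariate suffice to estimate it consistently, even when the covariate is independent of both potential outcomes. If the covariate distribution has an atom, no fixed number of sites suffices in general. Our estimator contrasts treated–control matches within sites with matches between sites. We give a finite-sample error bound for arbitrary exchangeable perturbations and a matching minimax lower bound. In favorable cases the rate is $n^{-1/2}$, as if both potential outcomes had been observed. For continuous outcomes, the fraction of people unaffected by treatment can be estimated without any covariates.

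## 1 Introduction

Many questions about a treatment concern individuals: how many does it harm, and how much does its effect vary? The answers depend on the joint law of the potential outcomes $(Y(0),Y(1))$. An experiment shows one of the two for each person, and in general it only bounds such quantities (Heckman et al., 1997; Fan and Park, 2010; Kallus, 2022).

The joint law also appears in a recent account of effect generalization. Jin, Egami and Rothenhäusler (2024), henceforth JER, model the difference between two sites as a random reweighting of many small cells of the population, with the treatment assignment left unchanged. In their central limit theorem, the shift in the average effect has variance proportional to $\mathrm{Var}(Y(1)-Y(0))$. They bound such terms by observable variances, which is why covariate shift bounds conditional shift in their model. This suggests reading the theorem in the other direction: *can an observed shift between two sites tell us how the potential outcomes are coupled?*

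### 1.1 This work: the identifying role of distribution shift

A cell that is over-represented at a site is over-represented in both arms. The two arms therefore fluctuate together, and their covariation records which control outcomes go with which treated outcomes. A continuous covariate splits one realized shift into many nearly independent pieces, so this covariation can be measured from a single pair of sites.

We begin with identification. Under the assumptions of JER, two sites determine the joint law of $(X,Y(0),Y(1))$ if the covariates $X$ have no atoms, and this condition cannot be dropped (Theorem 1). We then bound the error in finite samples (Theorem 2) and show that the bound is minimax optimal in the sample size, the shift strength and the resolution of the cells (Theorem 3).

Finally, we show that the estimator can be tuned from covariate shift alone (Theorem 4). It tolerates systematic site effects (Proposition 5) and has a covariate-free variant (Proposition 6). It also supplies the variance needed for asymptotically exact prediction intervals (Corollary 7).

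### 1.2 Scope of the paper

Our results are theoretical and conditional on the model. The identifying assumption is that the perturbation treats all cells alike, whatever their potential outcomes. This is a cross-world assumption, and our results can also be read as a measure of how strong it is. We draw no conclusions about the replication projects analyzed by JER, whose covariates are largely discrete. The upper bounds are general. The matching lower bound is proved for binary outcomes, a uniform covariate and one family of weight distributions.

### 1.3 Related work

**Random distribution shift.** The model is due to Jeong and Rothenhäusler (2022, 2024). They also introduced the idea of treating many test functions as replicates in order to estimate the strength of a shift. Jin and Rothenhäusler (2026) add a deterministic covariate shift. In this literature the perturbation is a source of uncertainty about parameters that would be identified without it. We use it to learn a parameter that would not be.

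**Identifying the joint law.** The closest result is that of Wu and Mao (2025). They identify the joint law of categorical potential outcomes from at least as many trials as outcome levels, assuming a rank condition and that the law of $Y(1)$ given $Y(0)$ is the same in every trial. Shahn and Madigan (2025) replace the trials by strata of a covariate associated with $Y(0)$. Liang (2026) instead restricts the coupling through rank stickiness. Our assumption is not nested with these. It leaves the coupling unrestricted, lets the law of $Y(1)$ given $Y(0)$ shift, needs no rank or relevance condition, and covers continuous outcomes with two sites.

**Second moments across arms.** Since Neyman (1923) it has been known that the randomization distribution depends on the coupling; see Ding and Miratrix (2019) and Christy and Kowalski (2024) for likelihood analyses. Inferring individual association from covariation across groups goes back to Goodman (1953). Hoshino (2026) uses cross-arm products to estimate the heterogeneity of *site-level* effects from a growing number of sites.

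**Statistical tools.** Our statistic has the form of a kernel two-sample statistic (Gretton et al., 2012). It is used much as realized covariation is used for asynchronously observed processes (Hayashi and Yoshida, 2005). The tuning rule follows Lepski (1990).

## 2 Setup and Methodological Problem

### 2.1 Notation and Setup

A person is described by $Z=(X,U)\sim P$, where $X\in\mathbb R^d$ is observed and $U$ is not. The potential outcomes $Y(0),Y(1)$ are real functions of $Z$. We write $Pf$ for $\int f\,dP$, and $C$ for absolute constants that may change from line to line.

The space of $Z$ is divided into $M\ge4$ unobserved cells of probability $1/M$. Let $P_m$ be the law $P$ conditioned on cell $m$. The source site has law $P$, and the target site has law
$$Q=\sum_{m=1}^M w_mP_m,$$
where $w$ is an exchangeable random probability vector. Given $w$, each site independently samples $n$ controls, for whom $(X,Y(0))$ is seen, and $n$ treated units, for whom $(X,Y(1))$ is seen. Independent treatment assignment reduces to this design by conditioning on the assignments and discarding surplus units.

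For asymptotic statements, $P$ and the outcome functions are fixed, $M\to\infty$, and we use the conditions of JER.

**Assumption 1 (Random distribution shift).**

1. For every $f\in L^2(P)$, the conditional mean of $f$ given the cell converges to $f$ in $L^2(P)$.
2. $w_m=W_m/\sum_lW_l$, where the $W_m$ are i.i.d. from a fixed law on $(0,\infty)$ with $v=\mathrm{Var}(W)/(\mathbb EW)^2\in(0,\infty)$.
3. $n/M\to\rho\in(0,\infty)$.

Our estimand is
$$\theta=\mathbb E_P\,h(X,Y(0),Y(1)),\qquad 0\le h\le1.$$
Call $h$ *regular* if it is a product $f(x,y_0)g(y_1)$ of measurable $[0,1]$-valued functions, or if $h(X,Y(0),\cdot)$, as a function on the outcome space, is almost surely continuous at $Y(1)$. Regular functions give the joint distribution function, and the distribution function of $Y(1)-Y(0)$ at its continuity points. When outcomes take finitely many values, every $h$ is regular. For binary outcomes, the *fraction harmed* is $P(Y(0)=1,Y(1)=0)$.

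### 2.2 Challenge: Two Sites Provide One Draw of the Shift

Suppose that $W$ is bounded away from zero, that the treatment $T$ is assigned independently with probability $\pi$, and that the site sizes $n_P,n_Q$ are asymptotically proportional to $M$. Theorem 1 of JER states that, for nonconstant square-integrable $\psi(T,Z)$,
$$\frac{\hat{\mathbb E}_Q\psi-\hat{\mathbb E}_P\psi}{s_n}\Rightarrow N(0,1),\qquad s_n^2=\Big(\frac1{n_P}+\frac1{n_Q}\Big)\mathrm{Var}_P(\psi)+\frac vM\mathrm{Var}_P\big(\mathbb E_P[\psi\mid Z]\big).\tag{1}$$
(We use the constant $v$ derived in their proof.) For $\phi=TY/\pi-(1-T)Y/(1-\pi)$, we have $\mathbb E_P[\phi\mid Z]=Y(1)-Y(0)$.

With many sites, the last variance in (1) could be estimated by the method of moments. Two sites give only one draw, and the usual use of covariates need not help. For example, let $X$ be uniform and independent of the potential outcomes, and let each potential outcome be a fair coin. The sharp bounds on the fraction harmed are then $[0,1/2]$, with or without $X$. We will see that a second, randomly shifted site reduces this interval to a point.

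## 3 The Identifying Role of Distribution Shift

### 3.1 Comparing Within-Site and Between-Site Matches

Let $\hat\Delta_t$ be the target empirical measure minus the source empirical measure in arm $t$. Give unit $i$ the sign $\sigma_i=+1$ at the target and $\sigma_i=-1$ at the source. For a function $H$ of a control unit and a treated unit, define
$$\hat D(H)=(\hat\Delta_0\otimes\hat\Delta_1)H=\frac1{n^2}\sum_{i\text{ control}}\ \sum_{j\text{ treated}}\sigma_i\sigma_jH(Z_i,Z_j).$$

Let $\kappa_b(Z_i,Z_j)=\mathbf 1\{\|X_i-X_j\|\le b\}$ indicate a match at caliper $b$. On a pair, read $h$ as the observable quantity $h(X_i,Y_i(0),Y_j(1))$. Our estimator is
$$\hat\theta_b=\operatorname{clip}\left(\frac{\hat D(\kappa_bh)}{\hat D(\kappa_b)}\right),\tag{2}$$
where clip projects onto $[0,1]$, and $\hat\theta_b=0$ if the denominator vanishes.

The denominator counts the excess of within-site matches over between-site matches, so it is a measure of covariate shift. The ratio averages $h$ over this excess. It uses no knowledge of the cells, of $M$, or of the weights.

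### 3.2 Identification: Two Sites Suffice When the Covariates Have No Atoms

Let $\alpha(b)=(P\otimes P)\kappa_b$ be the probability that two independent people match. It tends to zero as $b\downarrow0$ exactly when $X$ has no atoms. One continuous coordinate is enough for this.

**Theorem 1 (Identification from two sites).**

(a) *Under Assumption 1, for every regular $h$ and every $b>0$,*
$$\limsup_{M\to\infty}\mathbb E|\hat\theta_b-\theta|\le C\Big(1+\frac1{\rho v}\Big)\sqrt{\alpha(b)}.$$
*If $X$ has no atoms and $b_M\downarrow0$ slowly enough, at a speed depending on the cells, then $\hat\theta_{b_M}\to\theta$ in probability for every regular $h$.*

(b) *Let $\mu$ be any covariate law with an atom, and fix $J$. There are two populations with covariate law $\mu$, binary outcomes and different fractions harmed, which satisfy Assumption 1 with the same cells and weight law, such that no estimator using the source and $J$ independently perturbed sites is consistent under both.*

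All proofs are in the appendix.

**Why two sites suffice.** Identification needs only the central limit theorem, so it is not an artifact of the construction with cells. Suppose just that, for bounded $f_t(X,Y(t))$,
$$\sqrt M(\hat\Delta_0f_0+\hat\Delta_1f_1)\Rightarrow N\big(0,\ v\,\mathrm{Var}(f_0+f_1)+2\rho^{-1}(\mathrm{Var}f_0+\mathrm{Var}f_1)\big),$$
which is the form of (1) for fixed group sizes. Take covariate strata $A_1,\dots,A_K$ of probability $1/K$. Then
$$M\sum_k\hat\Delta_0(f_0\mathbf 1_{A_k})\,\hat\Delta_1(f_1\mathbf 1_{A_k})\Rightarrow\sum_kG_{0k}G_{1k}.$$
The centered Gaussian variables $G_{tk}$ have covariances $O(1/K)$ within a stratum and $O(1/K^2)$ across strata. The limit has mean $v\,\mathbb E_P[f_0f_1]+O(1/K)$ and, by Isserlis' formula, variance $O(1/K)$. Dividing by the same statistic with $f_0=f_1=1$ removes $v$ and leaves the cross-world moment $\mathbb E_P[f_0f_1]$. The covariate only supplies replicates, so it need not predict the outcomes.

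### 3.3 Optimality: The Minimax Rate

Draw a cell uniformly, and then draw two people $Z,Z'$ independently from it. Call them *cell-mates*, and write $\Gamma=M^{-1}\sum_mP_m\otimes P_m$ for their law. The resolution of the cells is described by
$$\beta(b)=\Gamma\big(\|X-X'\|>b\big),\qquad \gamma=\mathbb E_\Gamma\big|h(X,Y(0),Y'(1))-h(X,Y(0),Y(1))\big|.$$

With $a_m=w_m-1/M$, the realized shift is described by
$$\delta^2=\sum_ma_m^2,\qquad\lambda=\frac{n\delta^2}{1+n\delta^2},\qquad\zeta^2=\sum_mw_m^2+\frac{\sum_ma_m^4}{\delta^4}.$$
Here $\delta^2$ is its strength, and $\lambda$ compares it with sampling noise. The term $\zeta$ is small when no few cells dominate. Let $\mathbb E_*$ denote expectation given the unordered weights, so that these three quantities are constants.

**Theorem 2 (Finite-sample bound).** *For any population, cells, exchangeable weights, measurable $h\in[0,1]$ and $b>0$, on the event $\delta>0$,*
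$$\mathbb E_*|\hat\theta_b-\theta|\le\gamma+4\beta(b)+C\,\frac{\sqrt{\alpha(b)}+\zeta}{\lambda}.$$

**Example.** Let $X$ be uniform on $[0,1]$ and let the outcomes be binary. Suppose each of the four types $(Y(0),Y(1))$ has conditional probability at least $p_0>0$ given $X$. Form the cells by sorting people by type and then by $X$. All but three cells contain a single type and have diameter at most $b=1/(p_0M)$ in $X$. Thus $\beta(b),\gamma\le3/M$ and $\alpha(b)\le2b$. For nondegenerate i.i.d. weights with four moments, the error is
$$O_P\big(M^{-1/2}+\sqrt M/n\big).$$
This is $O_P(n^{-1/2})$ in the regime of Assumption 1.

We next show that the trade-off in Theorem 2 cannot be improved. Let $w_m\propto W_m=1+\eta\xi_m$, where $0<\eta\le1/2$ and the $\xi_m$ are i.i.d. with density proportional to $(1-z^2)_+^8$. Let $M=N_02^{k_0}$, where $N_0$ is a sufficiently large absolute power of two.

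Fix $\gamma_0\in[0,1]$ and a profile $0=B_0\le B_1\le\dots\le B_{k_0}\le1$. We require each $B_k$ to be either zero or at least $2^{k+1}/M$, which is the mass of two cells per window of width $2^{-k}$. Let $\theta$ be the fraction harmed. Let $\mathcal M$ contain all populations and cells with $X$ uniform on $[0,1]$, binary outcomes, $\gamma\le\gamma_0$, and $\beta(2^{-k})\le B_k$ for all $k\le k_0$.

**Theorem 3 (Minimax rate).** *For all $n\ge1$, up to absolute constants,*
$$\inf_{\hat\theta}\sup_{\mathcal M}\mathbb E|\hat\theta-\theta|\ \asymp\ \min\left\{1,\ \gamma_0+\min_{0\le k\le k_0}\Big[B_k+2^{-k/2}\Big(1+\frac M{n\eta^2}\Big)\Big]\right\}.$$
*The estimator (2) attains this rate with $b=2^{-k}$ for a minimizing $k$.*

Two cases with $\gamma_0=0$ illustrate the result. If every $B_k$ is zero, the rate is $\min\{1,M^{-1/2}+\sqrt M/(n\eta^2)\}$. As $M\to\infty$, uniform consistency is then possible exactly when $n\eta^2/\sqrt M\to\infty$. If instead $B_k=\min\{1,b_02^k\}$ for $k\ge1$, with $2/M\le b_0\le1$ and $n\eta^2\ge M$, the rate is $b_0^{1/3}$. Larger samples do not improve it.

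## 4 Estimation and Generalization by Exploiting the Identifying Role

### 4.1 Calibrating the Caliper

The best caliper depends on the unobserved cells. However, $\hat D(\kappa_b)$ estimates $\delta^2\{1-\beta(b)\}$. The measured covariate shift therefore starts to fall when the caliper becomes narrow enough to separate cell-mates.

Take calipers $b_1\ge\dots\ge b_L$ with $\alpha(b_k)\le4^{-k}$. An upper bound on the covariate density is enough to construct them. Put $\hat S_k=\hat D(\kappa_{b_k})$ and fix $\omega\ge1$. Let $\hat k$ be the largest $k\le L$ such that
$$\hat S_k\ge\hat S_j-12\,\omega\,2^{-j}\big(|\hat S_j|+1/n\big)\quad\text{for all }j\le k.\tag{3}$$
This rule uses no outcomes, so the same caliper serves every $h$.

**Theorem 4 (Data-adaptive calibration).** *In the setting of Theorem 2, with probability at least $1-CL/\omega^2$ given the unordered weights,*
$$|\hat\theta_{b_{\hat k}}-\theta|\le\gamma+C\min_{k\le L}\Big\{\beta(b_k)+\omega\,\frac{2^{-k}+\zeta}\lambda\Big\}.$$

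With $L$ of order $\log n$ and $\omega$ a large multiple of $\sqrt L$, adaptation costs at most a factor of order $\sqrt{\log n}$.

### 4.2 With Systematic Shift

Sites may also differ in ways that are not random. We allow each arm its own systematic shift, which can represent a direct effect of the site on outcomes.

**Proposition 5.** *Suppose arm $t$ of the target is sampled from the probability measure $dQ+g_t\,dP$, where $g_0,g_1$ are nonrandom functions with $|g_t|\le G\le1$. Then Theorem 2 holds with the additional term $C(G/\delta)\sqrt{\alpha(b)/\lambda}$.*

The systematic shift may therefore be much larger than the random one. Its contribution vanishes whenever $G/\delta=o(\sqrt{\lambda/\alpha(b)})$.

### 4.3 Without Any Covariates

A continuous outcome can itself be matched on. Let
$$H_b(Z,Z')=\mathbf 1\{|Y(0)-Y'(1)|\le b\},\qquad\tilde\kappa_b(Z,Z')=\mathbf 1\{|Y(1)-Y'(1)|\le b\}.$$
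Define $\tilde D$ like $\hat D$, with two halves of each treated group in place of the two arms.

**Proposition 6.** *Under Assumption 1, if $Y(1)$ has no atoms, then*
$$\lim_{b\downarrow0}\limsup_{M\to\infty}\mathbb E\left|\operatorname{clip}\Big(\frac{\hat D(H_b)}{\tilde D(\tilde\kappa_b)}\Big)-P\big(Y(0)=Y(1)\big)\right|=0.$$

In particular, two sites distinguish a treatment that affects nobody from one that affects everybody while leaving the outcome distribution unchanged.

### 4.4 Constructing Prediction Intervals

We return to the generalization task of JER, in which only the covariates of the target are observed. Fix a bounded adjustment function $f$ and let $\psi=\phi-f(X)$ be nonconstant. The last variance in (1) is then $V=\mathrm{Var}_P(Y(1)-Y(0)-f(X))$.

Suppose one auxiliary site is fully observed. Apply (2) to the source and this site to estimate the first two moments in $V$, rescaled to $[0,1]$, and so obtain $\hat V$. Compute $\hat S=\hat D(\kappa_{b_M})$ from the source and target covariates, splitting each sample into two groups.

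**Corollary 7.** *Suppose the outcomes are bounded, $X$ has no atoms, and the auxiliary and target sites each satisfy Assumption 1 and the conditions for (1), possibly with different weight laws. If $b_M\downarrow0$ slowly enough, the interval*
$$\hat{\mathbb E}_P\psi+\hat{\mathbb E}_Qf\ \pm\ z_{0.975}\Big\{\Big(\frac1{n_P}+\frac1{n_Q}\Big)\widehat{\mathrm{Var}}_P(\psi)+\hat S_+\hat V_+\Big\}^{1/2}$$
*covers the target estimate $\hat{\mathbb E}_Q\phi$ with probability tending to $0.95$.*

## 5 Discussion

The random distribution shift model was introduced to quantify the uncertainty that site differences add to an average effect. We have shown that it also determines the joint law of the potential outcomes from two sites. The shift is the signal in this problem: the error in Theorem 3 decreases as the perturbation grows stronger, until the perturbation dominates sampling noise.

Two questions remain open. First, with discrete covariates and continuous outcomes, Proposition 6 recovers one feature of the coupling, and we do not have a full description of what can be recovered. Second, some response types may fluctuate more across sites than others. A sensitivity analysis for this departure from exchangeability would be needed before applying the estimator to replication data.

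## Appendix A. Technical details and proofs

### A.1 A second-moment bound

Write $e(H)=\hat D(H)/\delta^2-\Gamma H$.

**Lemma A.1.** *If $0\le H\le1$ and $(P\otimes P)H\le\alpha$, then $\mathbb E_*e(H)^2\le C(\alpha+\zeta^2)/\lambda^2$.*

*Proof.* Under $\mathbb E_*$, the weights are a uniformly random permutation of a fixed vector. Put $H_{ml}=(P_m\otimes P_l)H$. Let $\bar H$ be its average over $m\ne l$, so that $\bar H\le2\alpha$. Put $A_4=\sum_ma_m^4\le\delta^4$.

Decompose $\hat\Delta_t=\Delta+N_t$, where $\Delta=\sum_ma_mP_m$. Given $w$, the sampling errors $N_0,N_1$ are independent and centered, and
$$\mathbb E[(N_tf)^2\mid w]\le\frac{Rf^2}n,\qquad R=P+Q=\sum_mr_mP_m.\tag{4}$$
Here $\sum r_m=2$ and $\sum r_m^2\le4\sum w_m^2$. We bound the four terms of $(\Delta+N_0)\otimes(\Delta+N_1)$.

*Shift by shift.* We have
$$(\Delta\otimes\Delta)H=\sum_ma_m^2H_{mm}+\sum_{m\ne l}a_ma_lH_{ml}.$$
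The first sum is a linear permutation statistic. Its mean is $\delta^2\,\Gamma H$, and its variance is
$$\frac1{M-1}\sum_m\Big(a_m^2-\frac{\delta^2}M\Big)^2\sum_m(H_{mm}-\Gamma H)^2\le A_4.$$

Square the second sum and group the terms by which indices coincide. There are two patterns with two distinct indices, four with three, and one with four. The expectation of each pattern is a sum of monomials in $a$ over distinct indices, multiplied by an average of products $H_{ml}H_{m'l'}$. Each such average lies in $[0,\bar H]$. Since $\sum a_m=0$, the sums over distinct indices are
$$\sum a_i^2a_j^2=\delta^4-A_4,\qquad\sum a_i^2a_ja_k=2A_4-\delta^4,\qquad\sum a_ia_ja_ka_l=3\delta^4-6A_4.$$
The second moment is therefore at most $(2+4+3)\delta^4\bar H\le18\delta^4\alpha$.

*Noise by noise.* Applying (4) twice and using $H^2\le H$ gives
$$\mathbb E_*\{(N_0\otimes N_1)H\}^2\le n^{-2}\,\mathbb E_*(R\otimes R)H\le n^{-2}\Big(\sum r_m^2+8\alpha\Big).$$

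*Noise by shift.* Let $c_l(z)=P_lH(z,\cdot)\in[0,1]$. By (4),
$$\mathbb E\big[\{(N_0\otimes\Delta)H\}^2\mid w\big]\le\frac2n\sum_mr_m\int\Big\{a_m^2+\Big(\sum_{l\ne m}a_lc_l(z)\Big)^2\Big\}P_m(dz).$$
Given $w_m$, the remaining weights are uniformly permuted. With averages taken over indices different from $m$,
$$\mathbb E_*\Big[\Big(\sum_{l\ne m}a_lc_l\Big)^2\Bigm|w_m\Big]=(\delta^2-a_m^2)\operatorname*{avg}_lc_l^2+(2a_m^2-\delta^2)\operatorname*{avg}_{l\ne l'}c_lc_{l'}\le2\delta^2\operatorname*{avg}_lc_l.$$
Since $\mathbb E_*r_m=2/M$, we obtain
$$\mathbb E_*\{(N_0\otimes\Delta)H\}^2\le\frac2n\sum r_ma_m^2+\frac{8\delta^2\bar H}n\le\frac{\sum r_m^2}{n^2}+A_4+\frac{16\delta^2\alpha}n.$$
The term $\Delta\otimes N_1$ is symmetric.

Together, these bounds give
$$\delta^4\,\mathbb E_*e(H)^2\le C\Big\{(\delta^2+1/n)^2\alpha+A_4+n^{-2}\sum w_m^2\Big\}.$$
Divide by $\delta^4$ and use $1/\lambda=1+1/(n\delta^2)$. ∎

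### A.2 Proofs of Theorem 2 and Theorem 1(a)

For $\vartheta\in[0,1]$ and real $x,y$,
$$|\operatorname{clip}(x/y)-\vartheta|\le2|x-\vartheta|+2|y-1|.\tag{5}$$
Indeed, if $|y-1|>1/2$ the right side exceeds one. Otherwise $|x/y-\vartheta|\le2|x-\vartheta y|$.

*Proof of Theorem 2.* Apply (5) with $x=\hat D(\kappa_bh)/\delta^2$, $y=\hat D(\kappa_b)/\delta^2$ and $\vartheta=\Gamma h$. We have $|\Gamma(\kappa_bh)-\Gamma h|\le\beta(b)$, $\Gamma\kappa_b=1-\beta(b)$ and $|\Gamma h-\theta|\le\gamma$. Hence
$$|\hat\theta_b-\theta|\le\gamma+4\beta(b)+2|e(\kappa_bh)|+2|e(\kappa_b)|.\tag{6}$$
Lemma A.1 completes the proof. ∎

*Proof of Theorem 1(a).* For $f\in L^2(P)$,
$$\mathbb E_\Gamma\{f(Z)-f(Z')\}^2=2\,\mathbb E_P\{f-\mathbb E_P[f\mid\text{cell}]\}^2\to0.\tag{7}$$
Apply this to the arctangents of $Y(1)$ and of the coordinates of $X$. The marginal laws are fixed, so $X-X'\to0$ and $Y(1)-Y'(1)\to0$ in probability. Thus $\beta(b)\to0$ for each $b>0$.

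If $h=fg$ is a product, then $\gamma\to0$ by (7) applied to $g(Y(1))$. In the other regular case, realize the pairs for all $M$ with a common $Z$. Then $\gamma\to0$ by continuity and bounded convergence.

By the law of large numbers, $M\delta^2\to v$ in probability. Hence $1/\lambda\to1+1/(\rho v)$ and $\sum w_m^2=1/M+\delta^2\to0$. Finite variance also gives
$$\frac{A_4}{\delta^4}\le\frac{\max_m(W_m-\bar W)^2}{\sum_m(W_m-\bar W)^2}\to0,$$
so $\zeta\to0$ in probability. The error is at most one, so Theorem 2 and bounded convergence give the stated limit.

Finally, $\beta(b_M)\to0$ if $b_M\downarrow0$ slowly enough, and $\alpha(b_M)\to0$ if $X$ has no atoms. The same argument then gives consistency. ∎

### A.3 The cost of changing two cells

Let $d_H^2=\int(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance. It is jointly convex, subadditive over products, nonincreasing under Markov kernels, and at most the $\chi^2$ divergence. The distance $d_H$ bounds total variation. Throughout this part, the weights are $W=1+\eta\xi$ as in Theorem 3.

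A *block* with parameters $(\ell,r,s)$, where $0\le s\le2r$, is built from covariate laws $\nu_1,\dots,\nu_\ell$ with average $\nu$. It has $4\ell+4r$ cells, each containing a single type $(y_0,y_1)\in\{0,1\}^2$:

- For each $i\le\ell$ and each type, there is one *narrow* cell with covariate law $\nu_i$.
- There are $2r$ pairs of *wide* cells with covariate law $\nu$. Of these, $s$ pairs have types $(0,1),(1,0)$, and the rest have types $(0,0),(1,1)$.

The block has $\ell+s$ harmed cells. With equal weights, the law of $(X,Y(t))$ does not depend on $s$. Thus the source sample carries no information about $s$.

In the *Poisson experiment* with rate $\varrho$, we observe four point processes of covariates, indexed by arm and outcome. Given the weights, they are independent Poisson processes. A cell with weight $W$, covariate law $\nu'$ and type $(y_0,y_1)$ adds intensity $\varrho W\nu'$ to the processes $(0,y_0)$ and $(1,y_1)$. Let $\mathbb P_s$ be the law of the data from one block, with the weights integrated out.

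**Lemma A.2.** *For $0\le s<2r$, we have $d_H(\mathbb P_s,\mathbb P_{s+1})\le C\min\{1,\varrho\eta^2\}/\ell$.*

*Proof.* Say that a cell is *frozen* if its weight is replaced by 1. The two blocks differ in one wide pair. If both cells of this pair are frozen, the pair adds $\varrho\nu$ to each of the four processes, whichever types it has. By the triangle inequality, it suffices to bound the effect of freezing one wide cell. By convexity, we may fix the other wide weights. Write $1+\eta\xi$ for the weight to be frozen.

*First bound.* Fix the narrow weights too. They are at least $1/2$, so with the cell frozen each process has intensity $\Lambda\ge\varrho\ell\nu$. Unfreezing adds $\xi\varrho\eta\nu$ to two processes. Let $L_\xi$ be the resulting likelihood ratio. The Poisson likelihood formula gives $\mathbb E[L_\xi L_{\xi'}\mid\xi,\xi']=e^{\xi\xi'x}$ under the frozen law, where
$$x=\sum_{\text{two processes}}\int\Big(\varrho\eta\frac{d\nu}{d\Lambda}\Big)^2d\Lambda\le\frac{2\varrho\eta^2}\ell.$$
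For independent copies $\xi,\xi'$, the product $\xi\xi'$ is centered and lies in $[-1,1]$. Hence $\chi^2\le\cosh x-1$, and
$$d_H^2\le\min\{2,\cosh x-1\}\le x^2.$$

*Second bound.* Let $\xi_1,\dots,\xi_\ell$ belong to the narrow cells of the same type as the wide cell, and fix all other weights. Since $\nu=\ell^{-1}\sum\nu_i$, the intensities depend only on the vector $(\xi_i+\xi/\ell)_{i\le\ell}$. Let $f$ be the density of $\xi$, and put
$$p_u(z)=\prod_if(z_i-u/\ell),\qquad q_u=p_u^{1/4}.$$
It suffices to show that $d_H(\mathbb Ep_\xi,p_0)\le C/\ell$.

At each $z$, Cauchy–Schwarz gives
$$\mathrm{Var}(q_\xi^2)=\tfrac12\mathbb E\big[(q_\xi-q_{\xi'})^2(q_\xi+q_{\xi'})^2\big]\le2\{\mathbb E(q_\xi-q_{\xi'})^4\}^{1/2}\{\mathbb Eq_\xi^4\}^{1/2}.$$
Consequently,
$$0\le\{\mathbb Eq_\xi^4\}^{1/2}-\mathbb Eq_\xi^2\le2\{\mathbb E(q_\xi-q_{\xi'})^4\}^{1/2}.$$

As functions of $u$, $q_u$ is $C^1$ and $q_u^2$ is $C^2$. By translation invariance, the Lebesgue norms of their derivatives do not depend on $u$. Thus $\|q_\xi-q_{\xi'}\|_4\le2\|\partial_uq_u\|_4$. Taylor's formula and $\mathbb E\xi=0$ give $\|\mathbb Eq_\xi^2-q_0^2\|_2\le\frac12\|\partial_u^2(q_u^2)\|_2$. Therefore
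$$d_H(\mathbb Ep_\xi,p_0)\le8\|\partial_uq_u\|_4^2+\tfrac12\|\partial_u^2(q_u^2)\|_2.$$

Put $F_1=\ell^{-1}\sum_i(\log f)'(z_i)$ and $F_2=\ell^{-2}\sum_i(\log f)''(z_i)$. At $u=0$,
$$\partial_uq_u=-\tfrac14F_1q_0,\qquad\partial_u^2(q_u^2)=\big(\tfrac14F_1^2+\tfrac12F_2\big)q_0^2.$$
Under $f$, the function $(\log f)'=-16z/(1-z^2)$ is centered with a finite fourth moment, and $(\log f)''$ has a finite second moment. So $\mathbb E_{p_0}F_1^4\le C/\ell^2$ and $\mathbb E_{p_0}F_2^2\le C/\ell^2$. This proves the second bound. Taking the smaller of the two bounds proves the lemma. ∎

**Returning to fixed sample sizes.** Take $\varrho=16n/M$ for all $M$ cells. Each arm then has total intensity at least $8n$. It has fewer than $n$ points with probability at most $(8e^{-7})^n<0.01^n$. Given the weights and the counts, the points in arm $t$ are i.i.d. from the $Q$-law of $(X,Y(t))$. Keeping $n$ random points in each arm therefore reproduces the target data up to total variation $2(0.01)^n$.

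### A.4 Proofs of Theorem 3 and Theorem 1(b)

*Proof of Theorem 3.* Put $\lambda_0=(1+M/(n\eta^2))^{-1}$ and $\epsilon_k=2^{-k/2}/\lambda_0$.

*Upper bound.* By Chebyshev's inequality, with probability at least $1-C/M$ the empirical variance of the $\xi_m$ is at least $\mathrm{Var}(\xi)/2$. On this event $\delta^2\asymp\eta^2/M$, $\lambda\asymp\lambda_0$ and $\zeta^2\le C/M$. Since $\alpha(2^{-k})\le2^{1-k}$ and $2^k\le M$, Theorem 2 gives the claim.

*The term $\gamma_0$.* Split $[0,1]$ into $M/4$ equal intervals, and place on each one a uniform cell of each type. Then $\beta(2^{-k})=0$ for $k\le k_0$. Within every cell, replace a person's type with probability $\gamma_0$, independently of $X$. In one population the replacement is uniform on $\{(0,0),(1,1)\}$, and in the other it is uniform on $\{(0,1),(1,0)\}$.

Both populations have $\gamma\le\Gamma(Y(1)\ne Y'(1))\le\gamma_0$. Each cell has the same arm marginals in both, so the data have the same law. The values of $\theta$ differ by $\gamma_0/2$, so the risk is at least $\gamma_0/4$.

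*The remaining term: construction.* Let $k$ be the largest index with $B_k\le\epsilon_k$, and put $\epsilon=\min\{1,\epsilon_k\}$. Since $\min_j(B_j+\epsilon_j)\le2\epsilon_k$, it suffices to prove a lower bound of order $\epsilon$. For a small absolute constant $c\le1/8$, set
$$K=2^k,\qquad N=M/K,\qquad u=c\epsilon N,\qquad r=\max\{1,\lfloor u\rfloor\},\qquad\ell=N/4-r\ge N/8.$$
On each of $K$ equal intervals of $[0,1]$, place a block whose laws $\nu_i$ are uniform on $\ell$ equal subintervals.

Every such population lies in $\mathcal M$, whatever the values of $s$ in the blocks. Indeed, $X$ is uniform, $\gamma=0$, and $\beta(2^{-j})=0$ for $j\le k$. Narrow cells have diameter at most $8/M\le2^{-k_0}$. So for $k<j\le k_0$,
$$\beta(2^{-j})\le4r/N\le\max\{4/N,\epsilon/2\}\le B_{k+1}\le B_j.$$
Here we used $B_{k+1}>\epsilon_{k+1}\ge\epsilon/2$. This makes $B_{k+1}$ positive, and hence at least $2^{k+2}/M=4/N$.

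*The remaining term: two priors.* Under each prior, the values of $s$ are independent across blocks. If $u\ge1$, take $s=0$ under the first prior and $s=r$ under the second. If $u<1$, take $s$ to be Bernoulli with mean $1/2$ under the first and mean $(1+u)/2$ under the second.

By Lemma A.2 with $\varrho=16n/M$, consecutive laws $\mathbb P_s$ are within Hellinger distance $d_1=C\lambda_0/N$. The data laws of one block under the two priors are within distance $ud_1$. For $u\ge1$, this is the triangle inequality. For $u<1$, their $\chi^2$ divergence is
$$\frac{u^2}4\int\frac{(d\mathbb P_1-d\mathbb P_0)^2}{(d\mathbb P_0+d\mathbb P_1)/2}\le u^2d_H^2(\mathbb P_0,\mathbb P_1).$$
Over all $K$ blocks, the distance is at most $\sqrt K\,ud_1\le Cc$. Fix $c$ so that this is at most $1/8$. With fixed sample sizes, the two data laws are then within total variation $1/8+0.04$.

We have $\theta=(K\ell+\sum_{\text{blocks}}s)/M$. Its two prior means differ by at least $u/(2N)=c\epsilon/2$. Since $\epsilon\ge K^{-1/2}$, its prior standard deviations are at most $1/(2N\sqrt K)\le\epsilon/(2N_0)$. Choose $N_0\ge12/c$. Under each prior, $\theta$ is then within $c\epsilon/8$ of its mean with probability at least $7/8$.

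Given any estimator, test between the priors by choosing the nearer prior mean. The two error probabilities sum to at least $1-1/8-0.04$. Hence the two probabilities of $|\hat\theta-\theta|\ge c\epsilon/8$ sum to at least $1-1/8-0.04-1/4>1/2$. The maximal risk is therefore at least $c\epsilon/32$. ∎

*Proof of Theorem 1(b).* Let $x_0$ be an atom, and let $q\le\mu\{x_0\}$ be a power of $1/2$. Take $U$ uniform and independent of $X$. The space of $(X,U)$ is a nonatomic standard probability space. We may therefore identify it with $[0,1]$ under Lebesgue measure, in such a way that $X=x_0$ on $[0,q]$. Use intervals of length $1/M$ as cells, and take $\eta=1/2$. These satisfy Assumption 1.

Set both outcomes to zero outside $[0,q]$. Divide $[0,q]$ into four intervals, giving mass $q(1/8+c')$ to each of the types $(0,1),(1,0)$ and mass $q(3/8-c')$ to each of the other two. The two populations have $c'=0$ and $c'=c$, where $c\le1/4$ is a power of $1/2$. Their fractions harmed differ by $cq$.

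When $M$ is a large power of two, the cells in $[0,q]$ form a block with $\ell=r=qM/8$ and $s=c'qM$, in which every $\nu_i$ is the point mass at $x_0$. The other cells, and the law of the source sample, are the same in both populations. By Lemma A.2 and the triangle inequality, the Poisson data from $J$ sites are within Hellinger distance $8Cc\sqrt J$. Choose $c$ so that this is at most $1/2$.

With fixed sample sizes, the total variation distance is then at most $1/2+4J(0.01)^n$ along this subsequence. A consistent estimator would force it to tend to one. ∎

### A.5 Proofs for Section 4

*Proof of Theorem 4.* By Lemma A.1 and Chebyshev's inequality, with probability at least $1-CL/\omega^2$,
$$\max\{|e(\kappa_{b_k})|,\ |e(\kappa_{b_k}h)|\}\le\omega(2^{-k}+\zeta)/\lambda\quad\text{for all }k\le L.$$
We work on this event. Put $\beta_k=\beta(b_k)$ and $\tau_k=2\omega2^{-k}/\lambda$. Let $k_*$ be the largest $k\le L$ with $\beta_k\le\tau_k$ and $\zeta\le2^{-k}$, and let $k_*=0$ if there is none. Write $\tau=\tau_{k_*}$.

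Every term of the minimum in the theorem is at least $\tau/4$. This is immediate for $k\le k_*$. For $k>k_*$, either $\beta_k\ge\beta_{k_*+1}>\tau/2$ or $\omega\zeta/\lambda>\tau/4$. It therefore suffices to bound the error by $\gamma+C\tau$. We may assume $\tau\le1/4$, which implies $k_*\ge1$.

Let $S_k=\hat S_k/\delta^2=1-\beta_k+e(\kappa_{b_k})$. The errors at level $k$ are at most $\tau_{\min(k,k_*)}$. Thus $S_{k_*}\in[1/2,3/2]$, and $S_j-S_{k_*}\le3\tau_j$ for $j\le k_*$. Whenever $S_j>S_{k_*}$, the tolerance in (3), divided by $\delta^2$, is
$$12\omega2^{-j}(S_j+1/\lambda-1)\ge3\tau_j.$$
So $k_*$ satisfies (3), and $\hat k\ge k_*$.

Using (3) with $j=k_*$ gives $S_{\hat k}\ge S_{k_*}-9\tau$, and hence $\beta_{\hat k}\le12\tau$. By (6), the error is at most $\gamma+52\tau$. ∎

*Proof of Proposition 5.* Now $\hat\Delta_t=\Delta+N_t+g_tP$, and (4) holds with $R=2P+Q$. The proof of Lemma A.1 applies to $(\Delta+N_0)\otimes(\Delta+N_1)$ with different constants. Three terms remain, for $H\in\{\kappa_b,\kappa_bh\}$ and $\alpha=\alpha(b)$.

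First, $|(g_0P\otimes g_1P)H|\le G^2\alpha$. The other two terms have the form $(\Delta+N_t)\varphi$, where $\varphi$ is nonrandom and $P\varphi^2\le G^2\alpha$. The permutation variance formula gives $\mathbb E_*(\Delta\varphi)^2\le2\delta^2P\varphi^2$. Since $\mathbb E_*Q=P$, (4) gives $\mathbb E_*(N_t\varphi)^2\le3P\varphi^2/n$.

Put $x=(G/\delta)\sqrt{\alpha/\lambda}$. After division by $\delta^2$, the three terms add at most $C(x^2+x)$ to the expectation of (6). The error never exceeds one, so this can be replaced by $Cx$. ∎

*Proof of Proposition 6.* Since $Y(1)$ has no atoms, $(P\otimes P)H_b$ and $(P\otimes P)\tilde\kappa_b$ tend to zero as $b\downarrow0$. For fixed $b$, the proof of Theorem 1(a) gives $\Gamma\tilde\kappa_b\to1$, $\zeta\to0$ and $1/\lambda\to1+1/(\rho v)$. Moreover,
$$\big|\Gamma H_b-P(Y(0)=Y(1))\big|\le1-\Gamma\tilde\kappa_b+P\big(0<|Y(1)-Y(0)|\le2b\big).$$
Apply Lemma A.1 to $\hat D(H_b)$, and with $\lfloor n/2\rfloor$ in place of $n$ to $\tilde D(\tilde\kappa_b)$. Then use (5), let $M\to\infty$, and let $b\downarrow0$. ∎

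*Proof of Corollary 7.* The two functions defining $\hat V$ are continuous in $y_1$, so $\hat V\to V$ in probability by Theorem 1(a). Lemma A.1 and the limits in Section A.2 give $M\hat S\to v$, where $v$ belongs to the target's weight law. The source sample variance of $\psi$ is consistent. The expression in braces, divided by $s_n^2$, therefore tends to one.

The target estimate minus the center of the interval equals $\hat{\mathbb E}_Q\psi-\hat{\mathbb E}_P\psi$. The result follows from (1) and Slutsky's lemma. ∎
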